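# Sharp Rates for Reducing the Confidence Levels of Distributionally Robust MDPs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributionally robust Markov decision process of Xu and Mannor, the parameters of each state are described by $n$ nested convex confidence sets, and planning reduces to a robust MDP over a weighted Minkowski sum of these sets. We ask how well this sum can be reproduced by keeping only $k$ of the sets and giving them new confidence levels. For sets of fixed dimension $d\ge2$, with error measured relative to the width of the outermost set, we show that the worst-case error of the best reduction has exact order $k^{-d/(d-1)}$. Hence, for bounded rewards and a fixed horizon or discount factor, $O(\varepsilon^{-(1-1/d)})$ levels per state preserve the worst-case value of every policy to within $\varepsilon$, however large $n$ is. No reduction that ignores the rest of the MDP has a better exponent.

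We also determine the order in two related problems. Without nesting it is $k^{-(d+2)/(2d-2)}$, which extends the optimal approximation theorem for zonoids from segments to arbitrary convex summands. If the sets are nested and the reduced sum must contain the original one, it is $1/k$.

## 1 Introduction

A robust Markov decision process (MDP) guards against parameter uncertainty by planning for the worst member of an uncertainty set [2, 3]. Xu and Mannor [1] refined this model by giving each state a chain of sets $P^1\subseteq\dots\subseteq P^n$, where $P^i$ contains the parameters with probability at least $\lambda_i$. They proved that the resulting problem is a robust MDP with the single uncertainty set
$$\hat P=\sum_{i=1}^n(\lambda_i-\lambda_{i-1})P^i .$$
Later work allows richer systems of confidence sets (e.g., [4, 5, 6]).

Each additional level adds a summand to $\hat P$, and thus a subproblem to every Bellman update. The concluding remarks of [1] identify this growth as the obstacle to using finely graded prior information. In this paper we ask how much of it is necessary. We keep $k$ of the given sets, assign them new confidence levels, and require the new sum to be close to $\hat P$ in every direction. Such a reduction is computed once and then serves every policy, stage and reward function.

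Rounding the levels to multiples of $1/k$ gives error $1/k$. This order is optimal for integrating monotone set-valued functions when nodes and weights are fixed in advance [7]. Our main result is that nodes and weights adapted to the family achieve order $k^{-d/(d-1)}$ in fixed dimension $d\ge2$, and that this order is optimal. No smoothness is assumed, either of the sets or of their dependence on the level.

The closest earlier results concern sums without nesting. For sums of segments the optimal order is $k^{-(d+2)/(2d-2)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [8], and the upper bound to Matoušek [9] and, in the remaining low dimensions, Siegel [10]. The results we know for more general summands [11, 12], like the bound for segments that is linear in $d$ [13], need order $\varepsilon^{-2}$ summands for error $\varepsilon$. We show that the exponent for segments holds for arbitrary convex summands. Nesting therefore improves the exponent exactly when $d\ge3$.

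Our upper bounds follow the scheme of [9, 10], which repeatedly discards summands by partial coloring [14, 15]. The new ingredient is Lemma 1: the increments of a chain of convex bodies, however long, are controlled by one bounded monotone vector field. We then apply Minty's parametrization of monotone maps [16]; a similar device appears in Dudley's approximation of convex bodies [17]. The lower bound combines Dudley's perturbations of a ball with the Hadamard construction from discrepancy theory (see [14]).

**Motivating example.** A vehicle crosses an area where an incident has unknown probability $x_1$ and a severe incident has unknown probability $x_2$. In weather of severity $t$, at most a fraction $t$ of the incidents are severe. A forecast distribution for $t$ then gives a continuum of nested sets, although only two numbers are uncertain. For a uniform forecast and accuracy $10^{-3}$, outward rounding uses 500 levels, whereas 12 suffice (Section 5). Our results show that a polynomial saving is available for every nested family of fixed dimension.

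## 2 Preliminaries and Problem Setup

We use the model of [1]. An MDP has finitely many states and actions, a horizon $T$ and a discount factor $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. The parameter $x_s$ of state $s$ lists its transition probabilities and rewards. We are given nonempty compact convex sets $P^1_s\subseteq\dots\subseteq P^n_s$ and levels $0=\lambda_0\le\dots\le\lambda_n=1$, which may depend on $s$. Put $w_i=\lambda_i-\lambda_{i-1}$ and
$$\mathcal C_s=\{\mu:\ \mu(P_s^i)\ge\lambda_i,\ i=1,\dots,n\}.$$
Parameters are drawn independently for each state and stage from distributions $\mu_{s,t}\in\mathcal C_s$. In the *stationary model* $\mu_{s,t}$ does not depend on $t$; our results hold with or without this restriction. For a history-dependent randomized policy $\pi$, let $V(\pi)$ be the infimum of its expected total discounted reward over these distributions.

By [1, Lemmas 2 and 3], the expected reward is unchanged when each parameter is replaced by its mean, and the set of means of $\mathcal C_s$ is $\sum_iw_iP^i_s$. (The infinite-horizon statement follows by truncation.) Thus $V(\pi)$ is the worst reward of $\pi$ over deterministic parameters in these Minkowski sums.

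We now fix a state and omit its subscript. A *family* consists of nonempty compact convex sets $P^1,\dots,P^n$, not necessarily nested, and a probability vector $w$. Let $P$ be the convex hull of their union, so that $P=P^n$ for a nested family. The *dimension* of the family is the affine dimension of $P$. Write $h_K(u)=\max_{x\in K}\langle u,x\rangle$ for the support function of $K$, and define
$$\hat P(w)=\sum_iw_iP^i,\qquad h_w=\sum_iw_ih_{P^i},\qquad \omega(u)=h_P(u)+h_P(-u).$$
Then $h_w$ is the support function of $\hat P(w)$, and $\omega(u)$ is the width of $P$ in direction $u$.

**Definition 1.** A *$k$-reduction* is a probability vector $w'\in\mathbb R^n$ with at most $k$ nonzero entries. Its *error* $\operatorname{err}(w,w')$ is the least $\varepsilon\ge 0$ such that
$$|h_w(u)-h_{w'}(u)|\le\varepsilon\,\omega(u)\qquad\text{for all }u .$$

For a nested family, the retained sets and the partial sums of $w'$ again form a model of the above kind. The error is at most 1, is affinely invariant and satisfies the triangle inequality. It is at most $\varepsilon$ if and only if
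$$\hat P(w)\subseteq\hat P(w')+\varepsilon(P-P)\quad\text{and}\quad \hat P(w')\subseteq\hat P(w)+\varepsilon(P-P).\tag{1}$$
Throughout, $m=d-1$, and $C,C_1$ denote absolute constants.

## 3 Reducing the number of levels: The nested case.

In this section we determine the error of the best $k$-reduction of a nested family. The following theorem is our main result.

**Theorem 1.** *Let $d\ge2$ and $k\ge1$.*

1. *Every nested family of dimension at most $d$ has a $k$-reduction with error at most $Cd^2k^{-d/(d-1)}$.*
2. *There is a nested family of dimension $d$ for which every $k$-reduction has error at least $\frac1{384}k^{-d/(d-1)}$.*

The theorem carries over to values of policies. Let $V'$ denote the worst-case value in the reduced model, and let $\Gamma=\sum_{t=1}^Tt\gamma^{t-1}$.

**Theorem 2.** *Let $d\ge2$ and $k\ge1$.*

1. *Suppose all admissible rewards lie in $[0,1]$ and every $P^n_s$ has dimension at most $d$. Each state has a $k$-reduction, depending only on its own sets and levels, such that*
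$$|V(\pi)-V'(\pi)|\le Cd^2\,\Gamma\,k^{-d/(d-1)}\qquad\text{for every policy }\pi .$$
*An optimal policy of the reduced model therefore loses at most twice this amount.*
2. *There is a two-stage MDP with rewards in $[0,1]$ and one uncertain state, of dimension at most $d$, with the following property. For every $k$-reduction at that state, some choice of the known second-stage rewards makes the two optimal values differ by at least $\frac1{384}k^{-d/(d-1)}$.*

**Corollary 1.** *Fix $d\ge 2$. Suppose a nested family is given in the coordinates (2) below, with an oracle that maximizes linear functions over each set. A randomized algorithm finds a $k$-reduction with error $O_d(k^{-d/(d-1)})$ in an expected number of oracle calls and real arithmetic operations polynomial in $n$.*

### 3.1 Proof of Theorem 1: The upper bound

The proof has three steps. We first control the increments of a chain by a monotone map. We then use that map to partition the directions into few cells, on each of which the increments are almost constant. Finally, partial coloring removes a constant fraction of the sets, and we iterate.

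In dimension at most one, $h_w$ is determined by two numbers, so Carathéodory's theorem gives an exact 3-reduction; for $k\le2$ the bound $\operatorname{err}\le1$ suffices. Since the claimed bound increases with $d$, we may assume that $P\subset\mathbb R^d$ has full dimension. Then $\omega$ is a norm. After a translation and the choice of an Auerbach basis for $\omega$,
$$0\in P^1,\qquad \|u\|_\infty\le\omega(u)\le\|u\|_1 .\tag{2}$$
In particular $P\subseteq[-1,1]^d$. Let $\Sigma=\{u:\|u\|_\infty=1\}$. By homogeneity,
$$\operatorname{err}(w,w')\le\sup_{u\in\Sigma}|h_w(u)-h_{w'}(u)|.$$

**Lemma 1.** *Let $\{0\}=K_0\subseteq K_1\subseteq\dots\subseteq K_N$ be compact convex sets with support functions $h_i$. Let $g_i=h_i-h_{i-1}$, let $x_i(u)$ maximize $\langle u,\cdot\rangle$ over $K_i$, and define*
$$Y(u)=\sum_{i=1}^Ng_i(u)\,x_i(u).$$
*Then for all $u,v$,*
$$\sum_{i=1}^N\big(g_i(u)-g_i(v)\big)^2\le2\,\langle Y(u)-Y(v),u-v\rangle .$$

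*Proof.* Put $D_i=h_i(u)-h_i(v)$, so that $D_0=0$. By the definition of the maximizers,
$$\langle x_i(v),u-v\rangle\le D_i\le\langle x_i(u),u-v\rangle .$$
Nesting gives $g_i\ge0$. Also $g_i(u)-g_i(v)=D_i-D_{i-1}$. Therefore
$$\langle Y(u)-Y(v),u-v\rangle\ge\sum_i(D_i-D_{i-1})D_i=\tfrac12\sum_i(D_i-D_{i-1})^2+\tfrac12D_N^2 .\qquad\blacksquare$$

A *system of cells* consists of a partition $\mathcal Q_q$ of $\Sigma$ for each integer $q\ge1$, such that $\mathcal Q_q$ has at most $2dq^m$ cells, each cell lies in a facet of the cube, and $\mathcal Q_{2q}$ refines $\mathcal Q_q$.

**Lemma 2.** *Let $Z:\Sigma\to[-1,1]^d$ satisfy $\langle Z(u)-Z(v),u-v\rangle\ge0$ for all $u,v$. There is a system of cells such that, whenever $u,v$ share a cell of $\mathcal Q_q$,*
$$\|u-v\|_1\le 4d/q,\qquad\langle Z(u)-Z(v),u-v\rangle\le4d/q^2 .$$

*Proof.* Assign each $u\in\Sigma$ to one facet that contains it. On a given facet, let a bar denote deletion of the constant coordinate, and put
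$$z(u)=\bar u+\bar Z(u)\in[-2,2]^m .$$
Partition $[-2,2]^m$ into $q^m$ equal subcubes, assigning boundary points consistently as $q$ doubles. The cells are the nonempty preimages of the subcubes under $z$.

Let $u,v$ share a cell, and write $a=\bar u-\bar v$ and $b=\bar Z(u)-\bar Z(v)$. Then $\|a+b\|_2^2\le16m/q^2$. Since $u-v$ vanishes in the deleted coordinate, $\langle a,b\rangle=\langle Z(u)-Z(v),u-v\rangle\ge0$. The two claims follow from $\|a\|_1\le\sqrt m\,\|a\|_2\le\sqrt m\,\|a+b\|_2$ and $4\langle a,b\rangle\le\|a+b\|_2^2$. ∎

Call a vector-valued map $f$ on $\Sigma$ *$(\Theta,\alpha)$-regular* if there is a system of cells, and a linear map $L_Q$ on $\mathbb R^d$ for each $q$ and each $Q\in\mathcal Q_q$, such that
$$\|f(u)-L_Qu\|_2\le\Theta q^{-\alpha}\qquad\text{for }u\in Q .$$

We need the following partial coloring theorem.

**Theorem A** (Lovett and Meka [15]). *Let $y^0\in[-1,1]^M$ and $\delta>0$. Let finitely many vectors $v_\nu\in\mathbb R^M$ and thresholds $c_\nu\ge0$ satisfy $\sum_\nu e^{-c_\nu^2/16}\le M/16$. Then there is $y\in[-1,1]^M$ with $|\langle y-y^0,v_\nu\rangle|\le c_\nu\|v_\nu\|_2$ for all $\nu$, and $|y_j|\ge1-\delta$ for at least $M/2$ indices. A randomized algorithm finds such a point with constant probability, in time polynomial in $M$, $1/\delta$ and the number of vectors.*

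By compactness, the existence statement also holds with $\delta=0$ and with countably many vectors. The next lemma does not assume nesting.

**Lemma 3.** *Suppose $w$ has $N\ge256d^2$ nonzero entries. List the corresponding sets in order as $K_1,\dots,K_N$, with support functions $h_i$ and weights $w_i$. Suppose that*
$$f=(h_{2j}-h_{2j-1})_{j\le N/2}$$
*is $(\Theta,\alpha)$-regular, where $1\le\alpha\le3/2$. Then there is a probability vector $w'$ with at most $7N/8$ nonzero entries and*
$$\operatorname{err}(w,w')\le C_1d\,\Theta\,N^{-1-\alpha/m}.$$

*Proof.* Let $W_j=w_{2j-1}+w_{2j}$ and $J=\{j:W_j\le8/N\}$. Fewer than $N/8$ pairs lie outside $J$, so $M=|J|\ge N/4$. For $y\in[-1,1]^J$, define $w'$ by
$$w'_{2j-1}=W_j\frac{1-y_j}2,\qquad w'_{2j}=W_j\frac{1+y_j}2\qquad(j\in J),$$
leaving the other weights unchanged. Let $y^0$ be the point that gives $w$ itself. Then
$$h_{w'}(u)-h_w(u)=\langle y-y^0,F(u)\rangle,\qquad F=(W_jf_j/2)_{j\in J}.$$
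The map $F$ is $(4\Theta/N,\alpha)$-regular. Let $L_Q$ denote its linear approximations.

Put $q_0=\lfloor(N/256d^2)^{1/m}\rfloor\ge1$, and call the cells of $\mathcal Q_{2^lq_0}$ the cells of level $l$. We apply Theorem A to the following vectors.

- For each cell $Q$ of level 0, take an orthonormal basis of the range of $L_Q$, with threshold 0.
- For each cell $Q$ of level $l\ge1$ with parent $Q'$, take an orthonormal basis of the range of $L_Q-L_{Q'}$, with threshold $4\sqrt{ld}$.

Each cell contributes at most $d$ vectors. Hence
$$\sum_\nu e^{-c_\nu^2/16}\le2d^2q_0^m\sum_{l\ge0}2^{lm}e^{-ld}\le4d^2q_0^m\le\frac N{64}\le\frac M{16}.$$
We obtain $y$ with at least $M/2\ge N/8$ coordinates equal to $\pm1$. Each such coordinate removes one set.

Fix $u\in\Sigma$, and let $L_l$ be the map of its cell of level $l$. Then $L_lu\to F(u)$ and $\langle y-y^0,L_0u\rangle=0$. The projection of $y-y^0$ onto the range of $L_l-L_{l-1}$ has norm at most $4d\sqrt l$, while
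$$\|(L_l-L_{l-1})u\|_2\le\frac{8\Theta}N\,(2^{l-1}q_0)^{-\alpha}.$$
Summing over the levels gives
$$|\langle y-y^0,F(u)\rangle|\le\frac{32d\,\Theta}{Nq_0^\alpha}\sum_{l\ge1}\sqrt l\,2^{1-l}\le\frac{128\,d\,\Theta}{Nq_0^\alpha}.$$
Finally, $d^{1/m}\le2$ implies $q_0\ge N^{1/m}/2048$. ∎

We now complete the upper bound. Any sublist $K_1,\dots,K_N$ of a nested family satisfies the hypothesis of Lemma 1, because $0\in P^1$. On $\Sigma$ we have $\sum_ig_i=h_N\le d$. Thus $Z=Y/d$ takes values in $[-1,1]^d$, and it is monotone by Lemma 1. For $u,v$ in a common cell of the partition $\mathcal Q_q$ given by Lemma 2,
$$\|f(u)-f(v)\|_2^2\le\sum_i\big(g_i(u)-g_i(v)\big)^2\le8d^2/q^2 .$$
A constant map on a facet is the restriction of a linear map. Hence $f$ is $(3d,1)$-regular, and the error in Lemma 3 is at most $3C_1d^2N^{-d/(d-1)}$.

If $k\ge256d^2$, apply Lemma 3 until at most $k$ sets remain, always measuring error with the original $\omega$. The sizes to which the lemma is applied exceed $k$ and shrink by a factor of $7/8$ or less at each step. The errors therefore sum to at most $24C_1d^2k^{-d/(d-1)}$.

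If $k<256d^2$, then $k^{1/m}\le1024$, so $d^2k^{-d/(d-1)}\ge2^{-18}$. The bound $\operatorname{err}\le1$ then suffices. ∎

### 3.2 Proof of Theorem 1: The lower bound

Both constructions use $N$ sets with weights $1/N$. Given a $k$-reduction $w'$, write $\Delta=w'-w$ and $\varphi=h_{w'}-h_w$. Every discarded set has $\Delta_i=-1/N$.

**The case $d=2$.** Let $N=k+1$, and let $P^i$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(1,i/N)$. For $u_j=(-j/N,1)$ with $0\le j\le N+1$,
$$h_{P^i}(u_j)=\max(i-j,0)/N,\qquad1\le\omega(u_j)\le3/2 .$$
Consequently
$$\varphi(u_{i-1})-2\varphi(u_i)+\varphi(u_{i+1})=\Delta_i/N .$$
Some set is discarded, so $|\varphi(u_j)|\ge1/(4N^2)$ for some $j$. The error is at least $1/(6N^2)\ge1/(24k^2)$.

**The case $d\ge3$.** Let $N$ be the power of two with $2k\le N<4k$, and let $L$ be the largest power of two not exceeding $N^{2/m}$. Since $m\ge2$, $L$ divides $N$. Let $H$ be an $L\times L$ Hadamard matrix. Put
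$$\rho=(2N)^{-1/m},\qquad\eta=\rho^2/2 .$$

By a volume comparison, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^m$ has at least $\rho^{-m}=2N$ points. Lifting them to a hemisphere gives $2N$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $1-\eta$. Label these vectors $u_{b,j,\sigma}$, where $1\le b\le N/L$, $1\le j\le L$ and $\sigma=\pm1$.

Let $\mathbb B$ be the Euclidean unit ball and $R_l=1+(l-1)\eta$. For $1\le l\le L$ and $1\le b\le N/L$, define
$$U_{l,b}=\{u_{b',j,\sigma}:b'<b\}\cup\{u_{b,j,H_{lj}}:1\le j\le L\},$$
$$P^{l,b}=\operatorname{conv}\big(R_l\mathbb B\cup R_{l+1}U_{l,b}\big).$$
These $N$ sets are nested in the lexicographic order of $(l,b)$, because $U_{l,b}\subseteq U_{l,b+1}$ and $R_l\mathbb B\subseteq P^{l,b}\subseteq R_{l+1}\mathbb B$. Since $L\eta\le1/2$, we have $2\le\omega\le3$ on unit vectors.

As $R_{l+1}(1-\eta)\le R_l$, each labeled vector $u$ satisfies
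$$h_{P^{l,b}}(u)=R_l+\eta\,\mathbf 1\{u\in U_{l,b}\}.$$
If $b'\ne b$, then $U_{l,b'}$ contains both or neither of $u_{b,j,\pm1}$. Hence
$$\varphi(u_{b,j,1})-\varphi(u_{b,j,-1})=\eta\sum_{l=1}^LH_{lj}\Delta_{l,b}.$$

At least half of the sets are discarded. So for some $b$, at least $L/2$ of the numbers $\Delta_{l,b}$ equal $-1/N$. Since $HH^\top=LI$,
$$\max_j\Big|\sum_lH_{lj}\Delta_{l,b}\Big|\ge\Big(\sum_l\Delta_{l,b}^2\Big)^{1/2}\ge\frac{\sqrt{L/2}}N .$$
Using $\eta\ge N^{-2/m}/4$ and $L\ge N^{2/m}/2$, we conclude that
$$\operatorname{err}(w,w')\ge\frac{\eta\sqrt{L/2}}{6N}\ge\frac{N^{-1-1/m}}{48}\ge\frac{k^{-d/(d-1)}}{384}.\qquad\blacksquare$$

### 3.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For part 1, let $\varepsilon$ bound the error at every state. By (1), each parameter in one of the two Minkowski sums can be matched with a parameter in the other so that their difference lies in $\varepsilon(P^n_s-P^n_s)$. For each action, the matched rewards differ by at most $\varepsilon$, and the matched transition distributions differ by at most $\varepsilon$ in total variation. Use the same matching at every stage.

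Under any policy, the two trajectories can be coupled to agree through the action of stage $t$ with probability at least $1-(t-1)\varepsilon$. Their expected rewards at that stage then differ by at most $t\varepsilon$. Summing over $t$ and taking infima gives $|V(\pi)-V'(\pi)|\le\Gamma\varepsilon$. Now apply Theorem 1.

For part 2, take the family of Section 3.2 and $\gamma=1$. Give the initial state one action for each of the finitely many directions $u$ used there. Under $x\in P$, this action has reward
$$\big(h_P(u)-\langle u,x\rangle\big)/\omega(u)\in[0,1],$$
and it leads to its own second-stage state. The confidence sets are the corresponding affine images of the sets of the family. The worst expected reward of action $u$ is $(h_P(u)-h_w(u))/\omega(u)$.

Given $w'$, choose a direction $u$ that witnesses the lower bound. Let the second-stage reward be 1 after action $u$ and 0 otherwise. Then $u$ is optimal in both models, and the optimal values differ by $|\varphi(u)|/\omega(u)$. ∎

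*Proof of Corollary 1.* Assume $k<n$, and run the construction of Section 3.1 with three changes.

First, replace $\Sigma$ by a grid of mesh $n^{-2}$. The oracle determines $z(u)$, and hence the cells, on this grid. Since $h_w-h_{w'}$ is 2-Lipschitz for $\|\cdot\|_1$, this adds $O_d(n^{-2})$ to the final error.

Second, stop the levels in Lemma 3 when $2^lq_0\ge n^2$. By the Cauchy–Schwarz inequality, the omitted term is at most $2\sqrt N\cdot12d/(Nn^2)$.

Third, run the algorithm of Theorem A with $\delta=n^{-2}$ until it succeeds, and round the coordinates within $\delta$ of $\pm1$. This adds at most $\delta$ to the error.

All added terms are $O_d(n^{-2})$, hence $O_d(N^{-d/(d-1)})$. There are $O(\log n)$ rounds, each with polynomially many constraints. ∎

**Remark:** In a single-stage problem, the dimension of the decision can replace that of the uncertainty. Let $\ell(z,\xi)\in[0,1]$ be a continuous loss that is convex and 1-Lipschitz in $z$ on the unit ball of $\mathbb R^m$. For nested compact confidence sets of any dimension, the worst expected loss is $\sum_iw_i\ell_i(z)$, where $\ell_i(z)=\max_{\xi\in P^i}\ell(z,\xi)$. The sets
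$$\{(a,b):\ \|a\|_2\le1,\ b\ge-1,\ \langle a,z\rangle+b\le\ell_i(z)\text{ whenever }\|z\|_2\le1\}$$
are nested, compact and convex in $\mathbb R^{m+1}$. In direction $(z,1)$ they have support value $\ell_i(z)$ and width at most 3. By Theorem 1, $k$ levels reproduce the objective uniformly to within $3C(m+1)^2k^{-1-1/m}$.

## 4 Reducing the number of levels: The non-nested and conservative cases.

Theorem 1 uses both the nesting of the sets and the freedom to err in either direction. In this section we determine what happens without each of them.

Suppose first that scenario $i$ has probability $w_i$ and confines the parameter to an arbitrary compact convex set $P^i$. The set of possible means is again $\hat P(w)$.

**Theorem 3.** *Let $d\ge2$ and $k\ge1$. Every family of dimension at most $d$ has a $k$-reduction with error at most $Cd^2k^{-(d+2)/(2d-2)}$. For each fixed $d$ this order is optimal.*

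*Proof.* Normalize as in Section 3.1. For a sublist $K_1,\dots,K_N$, choose maximizers $x_i(u)$ and put
$$Z(u)=\frac1N\sum_ix_i(u),\qquad\beta_i=h_i(u)-\langle x_i(v),u\rangle .$$
The definition of the maximizers and (2) give
$$0\le\beta_i\le\langle x_i(u)-x_i(v),u-v\rangle\le\omega(u-v)\le\|u-v\|_1 .$$
Thus Lemma 2 applies to $Z$. If $u,v$ share a cell of $\mathcal Q_q$, then $\max_i\beta_i\le4d/q$ and $\sum_i\beta_i\le4dN/q^2$. Hence
$$\sum_j(\beta_{2j}-\beta_{2j-1})^2\le\sum_i\beta_i^2\le16d^2N/q^3 .$$

Fix $v$ in each cell $Q$, and set $(L_Qu)_j=\langle x_{2j}(v)-x_{2j-1}(v),u\rangle$. The last display shows that the map $f$ of Lemma 3 is $(4d\sqrt N,3/2)$-regular. One round therefore has error at most $4C_1d^2N^{-1/2-3/(2m)}$, and $\frac12+\frac3{2m}=\frac{d+2}{2d-2}$. For $k\ge256d^2$ we sum a geometric series as before. For smaller $k$ we have $k^{1/2+3/(2m)}\le16d\cdot1024^{3/2}$, so $\operatorname{err}\le1$ suffices.

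For optimality, every sum of $k$ centered segments in $\mathbb R^d$ is at Hausdorff distance at least $c_dk^{-(d+2)/(2d-2)}$ from the unit ball, where $c_d>0$ [8]. Take $P^i=[-v_i,v_i]$ with equal weights and unit vectors $v_i$ that become equidistributed as $n\to\infty$. Then $\hat P(w)$ tends to a ball, $\omega\le2$ on unit vectors, and every $k$-reduction gives a sum of at most $k$ segments. The claim follows for large $n$. ∎

**Remark:** Theorem 3 also gives relative error, as considered in [11]. Let a norm $p$ on $\mathbb R^d$ be a sum of nonzero seminorms $p_i$, and let $e_1,\dots,e_d$ be an Auerbach basis for $p$. Take $w_i=\frac1d\sum_jp_i(e_j)$ and $h_{P^i}=p_i/w_i$. Then $h_w=p$ and $\omega\le2dp$. So a reweighted sum of $O_d(\varepsilon^{-2(d-1)/(d+2)})$ of the $p_i$ lies between $(1-\varepsilon)p$ and $(1+\varepsilon)p$.

Next, call a reduction *conservative* if $\hat P(w')\supseteq\hat P(w)$. The first half of the next theorem is the standard rounding bound.

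**Theorem 4.** *Every nested family has a conservative $k$-reduction with error at most $1/k$. For every $k$ there is a nested family in the plane whose conservative $k$-reductions all have error at least $1/(16k)$.*

*Proof.* Let $i(t)=\min\{i:\lambda_i\ge t\}$ for $t\in(0,1]$. Then $h_w(u)=\int_0^1h_{P^{i(t)}}(u)\,dt$. The integrand is nondecreasing and varies by at most $\omega(u)$. Giving weight $1/k$ to each of $i(1/k),\dots,i(k/k)$ therefore overestimates the integral by at most $\omega(u)/k$.

For the lower bound, let $N=2k$ and $e=(1,0)$. Choose distinct unit vectors $u_1,\dots,u_N$ with $\langle u_j,e\rangle\le0$. Choose $\eta\in(0,1]$ so that $(1+\eta)\langle u_i,u_j\rangle\le1$ for $i\ne j$. Give weight $1/N$ to each of the nested sets
$$P^i=\operatorname{conv}\big(\mathbb B\cup\{(1+\eta)u_j:j\le i\}\cup\{(1+i/N)e\}\big).$$
Let $T_j=\sum_{i\ge j}w_i$, and define $T_j'$ in the same way from $w'$. Then
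$$h_w(u_j)=1+\eta T_j,\qquad h_w(e)=1+\frac1N\sum_jT_j,$$
and likewise for $w'$. A conservative reduction thus has $T'_j\ge T_j$ for all $j$. In particular it retains $P^N$. Each of the at least $k$ discarded indices $i$ satisfies
$$T'_{i+1}=T'_i\ge T_i=T_{i+1}+1/N .$$
Hence $h_{w'}(e)-h_w(e)\ge k/N^2=1/(4k)$, while $\omega(e)\le4$. ∎

A guaranteed lower bound on the value is still available at the faster rate: subtract the error bound of Theorem 2 from $V'(\pi)$.

## 5 A numerical illustration

We return to the motivating example, where
$$P^t=\{x:\ 0\le x_1\le1,\ 0\le x_2\le tx_1\}$$
has confidence level $t\in[0,1]$. Our upper bounds cover such continuous families, since they do not depend on $n$ and rounding to $n$ levels costs at most $1/n$.

Here $h_{P^t}(u)=\max(0,u_1,u_1+tu_2)$. As a function of $t$ it is piecewise linear with at most one kink, where the slope changes by at most $\omega(u)$. Keep the sets with $t=(j-\frac12)/k$ and give them the levels $j/k$. This is the midpoint rule, so its error is at most $1/(8k^2)$. Keeping instead the sets with $t=j/k$ at their original levels gives error $1/(2k)$, attained in direction $(0,1)$. For accuracy $10^{-3}$ the two rules use 12 and 500 levels.

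The table gives the worst-case order of the number of sets needed for error $\varepsilon$.

| Dimension | Nested | Not nested | Nested, conservative |
|---|---|---|---|
| 2 | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| 3 | $\varepsilon^{-2/3}$ | $\varepsilon^{-4/5}$ | $\varepsilon^{-1}$ |
| 4 | $\varepsilon^{-3/4}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| fixed $d\ge2$ | $\varepsilon^{-(d-1)/d}$ | $\varepsilon^{-2(d-1)/(d+2)}$ | $\varepsilon^{-1}$ |

## 6 Concluding remarks

In this paper we determined how far the nested description of a distributionally robust MDP can be shortened by discarding sets and reassigning confidence levels. In each fixed dimension $d\ge2$, order $\varepsilon^{-(1-1/d)}$ levels suffice for error $\varepsilon$, and some families require that many.

The lower bound concerns reductions made before the MDP is solved. Once a saddle point of a Bellman update is known, Carathéodory's theorem represents its worst-case parameter using $d+1$ levels, but that representation is specific to the update.

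Two quantitative questions remain. The constants in Theorem 1 differ by a factor of order $d^2$, and we do not claim that the horizon factor $\Gamma$ in Theorem 2 is optimal. In any case the saving is confined to states with few uncertain degrees of freedom: by the lower bound, the worst-case error stays within a constant factor of $1/k$ until $k$ is exponential in $d$.
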